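# Square-root and cube-root laws for the dimension of optimal Gaussian noise in a symmetrically tuned nonlinear layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Which noise correlations let the most information through the next stage of a neural circuit? Zylberberg, Pouget, Latham and Shea-Brown answered this for linear circuits and left the nonlinear optimum undetermined. We find it, together with the sharp order of its finite-size correction, in the following setting. A population with Gaussian noise drives $N$ conditionally independent neurons through weights of full row rank. The neurons are smooth, monotone, and not a natural exponential family in their drive; noisy threshold units and sigmoids with additive Gaussian noise are examples. Tuning is drawn at random with symmetrically distributed slopes. The input information is fixed between $\sqrt N$ and order $N$, and the objective is the Fisher information of the output at one stimulus value.

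To leading order the optimum has the same form as in linear circuits, but nonlinearity determines the dimension of the optimal noise. For generic prescribed variances, that dimension is of order $\sqrt N$. We also treat free, bounded variances, assuming that mean drives are continuously distributed and that sensitivity vanishes at extreme drives. A single-cell criterion then decides whether differential correlations are asymptotically optimal. When they are not, the optimal dimension is of order $N^{1/3}$.

## Author Summary

Noise in the input to a nonlinear neuron changes how sensitive the neuron is on each trial. If the noise has many independent sources, a downstream observer cannot work out which neurons to trust. If it has only a few, the sensitivity of the whole population swings from trial to trial. For a two-layer model with Gaussian input noise and symmetric tuning, we show that both effects generically cost information, and we find the best compromise. The number of noise sources should grow as a fractional power of the number of neurons.

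## 1 Introduction

Correlated variability can either raise or lower the information in a population code [1–3]. Most theory evaluates that information in the population where the correlations occur. Zylberberg et al. [4] posed a different problem: hold the information in one layer fixed, and choose the noise covariance that delivers the most to the next layer.

For linear neurons they found the maximum and a family of covariances attaining it. The family contains differential correlations [1], which have rank one, and covariances matched to the downstream noise, which have full rank. A linear circuit therefore has no preferred noise dimension. For nonlinear neurons they gave arguments and simulations favoring differential correlations in special cases, but they did not determine the optimal covariances.

Related work has studied how connectivity affects transmission [5,6] and optimized the distribution of independent noise in threshold arrays [7]. Góra [8] found numerically that negative correlations between neighbors help such arrays. In statistics, Fisher information has been optimized over experimental designs with the random effects specified in advance [9]. The closest structural result is that of Hu et al. [2], who showed that covariances maximizing *encoded* information at fixed variances lie on the boundary of the feasible set. We know of no earlier result that determines the dimension of the noise that is best for transmission.

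Here we take Gaussian input noise, smooth monotone neurons satisfying a nonlinearity condition, and the full Fisher information of the output. We first bound that information for arbitrary weights and covariances, assuming bounded single-cell parameters, few very small slopes, and input information $O(N)$. Every dimension of the noise costs a fixed amount of information, while having only $D$ dimensions generically costs order $N/D$.

We then match this bound for weights of full row rank, randomly tuned populations with symmetric slopes, and input information at least $\sqrt N$. This gives a square-root law for generic prescribed variances. For free, bounded variances, two further conditions on the neurons and their mean drives give a dichotomy: either differential correlations are asymptotically optimal, or a cube-root law holds.

## 2 Results

### 2.1 Problem formulation: a nonlinear layer driven by correlated noise

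The first layer responds to a scalar stimulus $s$ with
$$x=f(s)+\xi,\qquad \xi\sim\mathcal N(0,\Sigma).$$
We work at one value of $s$ and hold $\Sigma$ fixed when differentiating with respect to $s$, as is implicit in [4]. The input information is $I_x=f'\cdot\Sigma^{+}f'$. Here $\Sigma^+$ is the pseudoinverse, and $f'$ is required to lie in the range of $\Sigma$.

The $N$ cells of the second layer receive the drives $u=Wx$. We write
$$h=Wf(s),\qquad v=Wf'(s)\neq0,\qquad \Gamma=W\Sigma W^T,\qquad t_i=\Gamma_{ii}$$
for their means, slopes, covariance and variances. Thresholds can be absorbed into $h$. Given $u$, the responses $y_i$ are independent with density or mass function $p(y_i|u_i)>0$. The output information $I_y$ is the Fisher information of $(y_1,\dots,y_N)$ about $s$.

Let $\ell(y,u)=\log p(y|u)$. Primes on single-cell functions denote derivatives in $u$. We assume throughout:

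- **(A1) Smoothness.** The function $\ell$ is smooth in $u$. Each of $\ell',\ell'',\dots$ is bounded by a polynomial in $|y|+|u|$, and each absolute moment of $y$ given $u$ is bounded by a polynomial in $|u|$.
- **(A2) Monotonicity.** The gain function $g(u)=E[y|u]$ has $g'>0$.
- **(A3) Nonlinearity.** The function $\kappa(u)=\operatorname{Var}[\ell''(y,u)\,|\,u]$ is not identically zero.

These conditions hold for the noisy spiking model of [4], $y=\Theta(u+\zeta)$, where $\Theta$ is the step function and $\zeta$ is Gaussian. They hold for $y=g(u)+\eta$ with Gaussian $\eta$ whenever $g$ is not affine, $g'>0$, and the derivatives of $g$ are polynomially bounded. They also hold for Poisson counts with rate $\log(1+e^u)$. Condition (A3) excludes exponential families with natural parameter $u$, such as linear Gaussian and logistic neurons.

The Fisher information of one cell about its drive is $J(u)=E[-\ell''|u]$, which is positive by (A2). With $Z$ standard normal, put
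$$j(h,t)=E\,J(h+\sqrt t\,Z),\qquad I_\eta=\sum_i v_i^2\,j(h_i,t_i).$$
The quantity $I_\eta$ depends on the variances of the drives but not on their correlations. We define the *deficit* $\Lambda$ by
$$\frac1{I_y}=\frac1{I_x}+\frac1{I_\eta-\Lambda}.\tag{1}$$

The deficit is nonnegative, by the classical argument behind Stam's inequality [10,11] (Sec. 4.1). For linear neurons, $\Lambda=0$ is the optimum found in [4]. In our setting $I_\eta$ is of order $N$, so a deficit of order $N$ inflates the error added by the second layer, $1/I_y-1/I_x$, by at least a constant factor. If $I_x$ is also of order $N$, such a deficit removes a constant fraction of $I_y$.

We measure dimension by principal components. Let $D_\varepsilon$ be the least $d$ for which the eigenvalues of $\Gamma$ beyond the $d$ largest sum to at most $\varepsilon N$.

### 2.2 Noise that is optimal for a linear layer can be poor for a nonlinear one

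Take identity weights, slopes $v_i=\pm1$ with random signs, a common variance $t$, and $I_x=N/t$. Independent noise satisfies these constraints. For a linear layer with independent, identically distributed added noise, it is one of the optima of [4].

Now let the cells be threshold units with $\operatorname{Var}\zeta=1$ and mean drive $h=-2\sqrt t$, two standard deviations below threshold. For large $t$, independent noise transmits about 13% of the input information. With the same variances and the same $I_x$, the covariances constructed below transmit a fraction that tends to 100% as $N\to\infty$ and then $t\to\infty$ (Sec. 4.6).

### 2.3 The costs of too many and too few dimensions

Every covariance with information $I_x$ splits into a differential part and a positive semidefinite remainder (Sec. 4.1):
$$\Gamma=vv^T/I_x+\Gamma_\perp .$$
Define the weighted signal direction $w$ and the numbers $Q_k$ by
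$$w_i=v_i\,j(h_i,t_i),\qquad Q_k=\sum_i v_i^2\,t_i^k\,\partial_t^k j(h_i,t_i).$$
Thus $Q_k$ is the $k$th derivative of $I_\eta$ under a common rescaling of the variances. We write $\mathbf 1$ for the identity matrix.

**Theorem 1.** *Assume (A1)–(A3). Fix $K\ge1$, an integer $k\ge1$, $\varepsilon\in(0,1)$ and $\delta>0$. Suppose that $|h_i|,|v_i|,t_i\le K$, that $I_x\le KN$, and that at most $\varepsilon N/(2K)$ cells have $|v_i|<\delta$. With no other restriction on $W$ or $\Sigma$,*

$$\text{(a)}\quad \Lambda\ge c\,D_\varepsilon,$$
$$\text{(b)}\quad \Lambda\,D_\varepsilon^{\,k}\ge \frac cN\big(|Q_k|-C_0\varepsilon N\big)_+^2,$$
$$\text{(c)}\quad \Lambda\ge c\;w\cdot\Gamma_\perp(\mathbf 1+\Gamma_\perp)^{-1}w,$$
$$\text{(d)}\quad \Lambda\ge \frac cN\Big(\sum_i v_it_i\,\partial_hj(h_i,t_i)\Big)^2 .$$

*The constant $C_0$ depends only on the neuron model, $K$ and $k$. The constant $c>0$ depends also on $\varepsilon$ and $\delta$.*

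Bound (a) is the cost of inferring the noise. The best way to read a nonlinear cell depends on its drive, and every noise dimension is one more unknown for the readout.

Bound (b) is the cost of fluctuating sensitivity. Noise with $D$ dimensions has a total power that varies between trials by a relative amount of at least order $D^{-1/2}$. If $|Q_k|$ is of order $N$, the layer's sensitivity varies by at least order $D^{-k/2}$, and the cost is quadratic in this variation.

Bound (c) says that the large modes of $\Gamma_\perp$ must avoid the signal. The squared cosine between $w$ and the span of all modes with eigenvalue at least 1 is $O(\Lambda/N)$.

Bound (d) says that a change in noise amplitude must not resemble a change in stimulus. Its sum averages out when positive and negative slopes are equally represented. Without some such balance, every covariance with the given variances has a deficit of order $N$.

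### 2.4 Prescribed variances: the square-root law

For large populations we use the following conditions.

- **(P1)** The matrix $W$ has rank $N$, and the prescribed input information satisfies $\sqrt N\le I_x\le KN$ for a constant $K$.
- **(P2)** The parameters of the cells are drawn independently from a fixed distribution with bounded support. This distribution is invariant under $v\mapsto-v$, and $v\ne0$ almost surely.

Condition (P2) holds for the randomly placed von Mises tuning curves of [4], with identity weights and variances equal to mean responses. The covariance may be chosen after the population is drawn. Asymptotic statements hold in probability over that draw, and $A\asymp B$ means that $A/B$ and $B/A$ are both bounded in probability.

We first fix the variances, so that only correlations are optimized. Put $q(r)=E[v^2j(h,rt)]$.

**Theorem 2.** *Assume (A1)–(A3) and (P1). Let $(h_i,v_i,t_i)$ satisfy (P2), with $t$ bounded away from zero. Suppose that some derivative of $q$ at $1$ is nonzero, and let $k\ge1$ be the order of the first such derivative. Among all $\Sigma$ with information $I_x$ and drive variances $t_i$,*
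$$\inf_\Sigma\Lambda\asymp N^{1/(k+1)} .$$
*For every sufficiently small fixed $\varepsilon$:*

- *any such covariances with $\Lambda=o(N)$ have $D_\varepsilon\to\infty$ and $D_\varepsilon/N\to0$;*
- *any with deficit within a constant factor of the infimum have $D_\varepsilon\asymp N^{1/(k+1)}$.*

In particular, the optimal output information is $(1+o(1))\,I_xI_\eta/(I_x+I_\eta)$.

The generic case is $k=1$, which gives dimension $\sqrt N$. Indeed $q$ is analytic on $r>0$. Unless it is constant, multiplying all variances by a common factor gives $k=1$ for all but a discrete set of factors. It cannot be constant if $J(u)\to0$ as $|u|\to\infty$, as happens for threshold units, for the tanh gain with additive noise, and for the Poisson model above.

The optimal order is attained by a simple covariance. It consists of differential correlations plus $\lfloor N^{1/(k+1)}\rfloor$ shared Gaussian sources, mixed into each cell along a random direction.

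### 2.5 Free variances: differential correlations or a cube-root law

In the problem posed in [4], the variances are optimized too. Every covariance has $t_i\ge v_i^2/I_x$, so $I_\eta$ is at most
$$I_\eta^*=\sum_i v_i^2\max_{t\ge v_i^2/I_x}j(h_i,t).$$
Let $\Lambda^*=\Lambda+I_\eta^*-I_\eta$. Equation (1) then holds with $I_\eta^*-\Lambda^*$ in the last denominator, and maximizing $I_y$ is the same as minimizing $\Lambda^*$.

**Theorem 3.** *Assume (A1)–(A3), (P1), and $J(u)\to0$ as $|u|\to\infty$. Let $(h_i,v_i)$ satisfy (P2), and suppose the distribution of $h$ has no atoms. Consider all $\Sigma$ with information $I_x$ and drive variances at most $K$, where $K$ is any sufficiently large constant.*

*(i) If, almost surely, $j(h,t)\le J(h)$ for all $t\ge0$, then the differential covariance $\Sigma=f'f'^T/I_x$ has $\Lambda^*=O(N/I_x)=o(N)$.*

*(ii) Otherwise the differential covariance has $\Lambda^*\asymp N$, whereas*
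$$\inf_\Sigma\Lambda^*\asymp N^{1/3}.$$
*For every sufficiently small fixed $\varepsilon$, any covariances within a constant factor of this infimum have $D_\varepsilon\asymp N^{1/3}$.*

The exponent changes because optimizing the variances removes the first-order dependence of sensitivity on noise power. The second-order dependence always remains (Lemma 5).

Case (i) is a precise form of the suggestion in [4] that differential correlations are optimal when extra noise cannot improve the tuning. For threshold units, case (ii) applies as soon as a positive fraction of cells is sufficiently far from threshold. This is because $J(h)$ has Gaussian tails, while $j(h,h^2)\ge c/|h|$ for large $|h|$.

## 3 Discussion

In a linear circuit, rank-one and full-rank noise can be equally good. Under the conditions of Theorem 2 or Theorem 3(ii), noise of bounded dimension and noise of dimension proportional to $N$ both have deficits of order $N$. The second class includes differential correlations supplemented by independent Poisson-like variability, which [4] proposed as a realistic code for linear circuits.

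The optimal noise has a differential component that sets the input information. Its other large modes are nearly orthogonal to the weighted signal, and its dimension grows sublinearly with population size. This resembles reports that cortical variability is multidimensional and largely orthogonal to sensory signals [12,13], and that its measured dimension keeps growing with the number of recorded cells [14]. The comparison is qualitative, since our theorems concern synaptic drives and those experiments measure activity.

The results have several limits.

- They concern Gaussian input noise at one stimulus value and conditionally independent output cells. The noiseless step nonlinearity is not covered.
- They use full Fisher information. The resulting upper bounds on $I_y$ also bound the linear Fisher information used in [4], but our matching readout is nonlinear because it first estimates the shared noise.
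- For weights of rank less than $N$, or for asymmetric tuning, only Theorem 1 applies. We have not found the optimum there.
- We determine the exponents of the finite-size corrections, but not their constants.

## 4 Methods

The proofs are arranged as follows.

- Sec. 4.1 expresses the deficit through a conditional variance.
- Sec. 4.2 bounds that variance from below, proving Theorem 1.
- Sec. 4.3 constructs a covariance and a readout that bound it from above.
- Secs. 4.4 and 4.5 prove Theorems 2 and 3.
- Sec. 4.6 works out two examples.

Constants $c,C>0$ may change between lines and do not depend on $N$, $W$, $\Sigma$ or $I_x$. By (A1), conditional expectations of polynomials in $y$ and the derivatives of $\ell$ are smooth in $u$, with polynomially bounded derivatives. This justifies the differentiations and integrations by parts below. It also bounds all single-cell moments uniformly over bounded $(h,t)$. The function $j$ is smooth on $t\ge0$, and
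$$\partial_t^kj(h,t)=2^{-k}E\,J^{(2k)}(h+\sqrt tZ).$$

We use three standard facts about the degree-$m$ Hermite component $\psi$ of a smooth function $R$ of a standard Gaussian vector, where $R$ has polynomially bounded derivatives [15]:
$$E\psi^2=\frac{\|E\nabla^mR\|^2}{m!},\qquad E|\nabla\psi|^2=m\,E\psi^2,\qquad \|\psi\|_4\le3^{m/2}\|\psi\|_2.\tag{2}$$
The first norm is the Hilbert–Schmidt norm of a tensor, and $\|\cdot\|_r$ is the $L^r$ norm.

### 4.1 An exact expression for the deficit

Write $u=h+L\omega$ with $\omega$ standard Gaussian, together with a vector $e$ satisfying $Le=v$ and $|e|^2=I_x$. One choice is $L=W\Sigma^{1/2}$ and $e=(\Sigma^+)^{1/2}f'$, but any such representation will do. By restricting $\omega$ to the span of $e$ and the rows $L_i$, we may assume that it has at most $N+1$ coordinates. The matrix $L_\perp=L-ve^T/I_x$ satisfies $L_\perp e=0$ and $L_\perp L_\perp^T=\Gamma_\perp$, so $\Gamma_\perp$ is positive semidefinite.

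Put $H_i=-\ell''(y_i,u_i)$ and $H=\operatorname{diag}(H_i)$. Gradients are taken in $\omega$. For a vector field $F(y,\omega)$ that is polynomially bounded along with its derivatives, let
$$\mathcal DF=\operatorname{div}F+F\cdot\Big(\sum_i\ell'(y_i,u_i)L_i-\omega\Big).$$
The vector in parentheses is the gradient of the log joint density of $(y,\omega)$. Integration by parts therefore gives
$$E[\mathcal DF\,|\,y]=0,\qquad E[\phi\,\mathcal DF]=-E[F\cdot\nabla\phi]\tag{3}$$
for scalar functions $\phi$ of the same class. Direct differentiation gives
$$\partial_a\mathcal DF=\mathcal D(\partial_aF)-[(\mathbf 1+L^THL)F]_a .$$
Applying (3) twice, we obtain the usual divergence identity
$$E(\mathcal DF)^2=E\big[F\cdot(\mathbf 1+L^THL)F\big]+E\operatorname{tr}\big[(\nabla F)^2\big].\tag{4}$$

Now define
$$B=\sum_iv_i\ell'(y_i,u_i),\qquad z=\frac{e\cdot\omega}{I_x},\qquad U=B+I_\eta z,\qquad \Delta=E\operatorname{Var}(U|y),$$
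and let $T=I_x+I_\eta$. The score of $y$ with respect to $s$ is $S=E[B|y]$. Since $\mathcal De=B-I_xz$, we also have $S=I_xE[z|y]$. Combining two expressions for one score in this way is Blachman's device [11].

It follows that $E[U|y]=(T/I_x)S$. Moreover $E[B|\omega]=0$ and $EB^2=I_\eta$, so $EU^2=I_\eta T/I_x$. Hence
$$I_y=\frac{I_xI_\eta}{T}-\frac{I_x^2}{T^2}\Delta .$$
Comparison with (1) gives
$$\Lambda=\frac{T\Delta}{T+\Delta},\qquad\text{so}\qquad \tfrac12\min(\Delta,T)\le\Lambda\le\Delta.\tag{5}$$

Finally, (3) and the Cauchy–Schwarz inequality give
$$\big(E[F\cdot\nabla U]\big)^2\le\Delta\;E(\mathcal DF)^2,\qquad \nabla U=-L^THv+\frac{I_\eta}{I_x}e .\tag{6}$$
Test fields are used in the same way in weighted Bayesian Cramér–Rao bounds [16].

### 4.2 Lower bounds on the deficit

Under the hypotheses of Theorem 1, at least half the cells have $|v_i|\ge\delta$, so $T\ge cN$. Each claimed lower bound on $\Lambda$ is at most $CN$. By (5), it suffices to prove the bounds for $\Delta$. We may decrease $\delta$ so that $\delta(K+3)\le\varepsilon/2$.

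#### 4.2.1 Too many dimensions: bound (a)

Let $\mathcal G$ be the set of cells with $|v_i|\ge\delta$ and $t_i\ge\delta$. By (A3) and compactness, $E\kappa(u_i)\ge c$ on $\mathcal G$. Put
$$P=L(\mathbf 1+L^TL)^{-1}L^T,\qquad \pi=\sum_{i\in\mathcal G}P_{ii}.$$
Since $0\preceq P\preceq\mathbf 1$, we have $\sum_lP_{il}^2\le P_{ii}$.

Our test field uses the fluctuations of $\ell''$, which also underlie Efron's analysis of information loss [17]. Set $\chi_i=v_i(H_i-J(u_i))$ on $\mathcal G$ and $\chi_i=0$ elsewhere, and take
$$F=(\mathbf 1+L^TL)^{-1}L^T\chi .$$
Given $\omega$, the cells are independent and each $\chi_i$ is centered. Therefore
$$-E[F\cdot\nabla U]=\sum_{i\in\mathcal G}P_{ii}\,v_i^2\,E\kappa(u_i)\ge c\pi .$$

We bound the three contributions to (4). First, $E|F|^2\le E[\chi\cdot P\chi]\le C\pi$.

Second, expanding the fourth power and using conditional independence gives $\|(P\chi)_l\|_4^2\le C\sum_{i\in\mathcal G}P_{il}^2$. Since $LF=P\chi$,
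$$E[F\cdot L^THLF]\le\sum_l\|H_l\|_2\,\|(P\chi)_l\|_4^2\le C\pi .$$

Third, $\operatorname{tr}[(\nabla F)^2]=\sum_{i,l\in\mathcal G}P_{il}^2\chi_i'\chi_l'$, whose expectation is at most $C\pi$. Inequality (6) now gives $\Delta\ge c\pi$.

It remains to compare $\pi$ with $D_\varepsilon$. Let $L_{\mathcal G}$ consist of the rows in $\mathcal G$. The positive semidefinite matrix
$$(\mathbf 1+L^TL)^{-1/2}L_{\mathcal G}^TL_{\mathcal G}(\mathbf 1+L^TL)^{-1/2}$$
has trace $\pi$, so at most $\pi/\delta$ of its eigenvalues exceed $\delta$. There is therefore a subspace of codimension at most $\pi/\delta$ on which
$$|L_{\mathcal G}\omega|^2\le\delta(|\omega|^2+|L\omega|^2).$$
Let $\Pi$ be the orthogonal projection onto it. Summing over an orthonormal basis of the subspace gives
$$\sum_{i\in\mathcal G}|\Pi L_i|^2\le\delta(N+1+KN).$$
The cells outside $\mathcal G$ have total variance at most $\delta N+\varepsilon N/2$. Hence $\sum_i|\Pi L_i|^2\le\varepsilon N$.

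Thus $L$ is within squared Frobenius distance $\varepsilon N$ of $L(\mathbf 1-\Pi)$, which has rank at most $\pi/\delta$. Principal components give the best approximation of each rank, so $D_\varepsilon\le\pi/\delta$. This proves (a).

#### 4.2.2 Too few dimensions: bound (b)

Let $R=\sum_iv_i^2J(u_i)$, let $\psi$ be its Hermite component of degree $2k$, and take $F=\psi e$. Then
$$E[F\cdot\nabla U]=E[\psi(I_\eta-R)]=-E\psi^2 .$$
By (4), (2) and $\|R\|_2\le CN$,
$$E(\mathcal DF)^2=E[\psi^2(I_x+R)]+E(e\cdot\nabla\psi)^2\le CN\,E\psi^2 .$$
So $\Delta\ge cE\psi^2/N$.

To estimate $E\psi^2$, note that
$$E\nabla^{2k}R=2^k\sum_iv_i^2\,\partial_t^kj(h_i,t_i)\,L_i^{\otimes2k}.$$
Now let $\Pi$ project onto the top $D_\varepsilon$ right singular vectors of $L$, so that $\sum_i(t_i-|\Pi L_i|^2)\le\varepsilon N$. The tensor $\Pi^{\otimes k}$ has squared norm $D_\varepsilon^k$. Its inner product with $2^{-k}E\nabla^{2k}R$ is
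$$\sum_iv_i^2\,\partial_t^kj(h_i,t_i)\,|\Pi L_i|^{2k},$$
which differs from $Q_k$ by at most $C_0\varepsilon N$. By Cauchy–Schwarz and (2),
$$D_\varepsilon^k\,E\psi^2\ge c\,(|Q_k|-C_0\varepsilon N)_+^2 .$$
This proves (b). It also shows that the right side of (b) vanishes if $D_\varepsilon=0$.

#### 4.2.3 Alignment and balance: bounds (c) and (d)

For (c), observe that $E\nabla U=-L_\perp^Tw$. Take the constant field $F=L_\perp^T(\mathbf 1+\Gamma_\perp)^{-1}w$. It is orthogonal to $e$, so $LF=L_\perp F$, and
$$-E[F\cdot\nabla U]=w\cdot\Gamma_\perp(\mathbf 1+\Gamma_\perp)^{-1}w=|F|^2+|LF|^2 .$$
Since $EH\preceq C\mathbf 1$, (4) is at most $C(|F|^2+|LF|^2)$. Apply (6).

For (d), take $F=\omega$. Gaussian integration by parts gives
$$-E[F\cdot\nabla U]=\sum_iv_it_i\,\partial_hj(h_i,t_i).$$
The right side of (4) is at most $2(N+1)+\sum_iE[J(u_i)(u_i-h_i)^2]\le CN$. Applying (6) completes the proof of Theorem 1. ∎

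### 4.3 A covariance and a readout with small deficit

Let $W$ have rank $N$, so that $WW^+=\mathbf 1$. Draw $n_1,\dots,n_N$ uniformly from the sphere of radius $\sqrt d$ in $\mathbb R^d$, independently of each other and of the population. Given $\tau_i\ge0$, set
$$(\Gamma_\perp)_{il}=\sqrt{\tau_i\tau_l}\;\frac{n_i\cdot n_l}{d},\qquad \Sigma=\frac{f'f'^T}{I_x}+W^+\Gamma_\perp(W^+)^T .\tag{7}$$
The drive variances are $t_i=\tau_i+v_i^2/I_x$.

**Proposition 4.** *Let $N$ be large and $(\log N)^2\le d\le\sqrt N\le I_x$. Let $(h_i,v_i,\tau_i)$ be independent draws from a distribution that may depend on $N$. Suppose its support is uniformly bounded, it is invariant under $v\mapsto-v$, $v\neq0$ almost surely, and $Ev^2\ge c$. Then (7) almost surely has information $I_x$. If $E\tau\ge c$ and*
$$E[v^2\tau^l\,\partial_t^lj(h,\tau)]=O(1/I_x)\qquad(1\le l<k),\tag{8}$$
*then $E\Lambda\le C(d+N/d^k)$, with $C$ independent of $d$. If instead $\tau\equiv0$, then $E\Lambda\le C$.*

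#### 4.3.1 The input information

Almost surely, $v$ is not in the range of $\Gamma_\perp$. Otherwise the equations $\sqrt{\tau_i}\,n_i\cdot\beta=v_i$ would have a common solution. This is impossible if some $\tau_i=0$. If all $\tau_i>0$, the first $d$ equations almost surely determine a nonzero $\beta$, and the next one then fails almost surely.

Hence $f'$ is outside the range of the second term of $\Sigma$. Choose $\lambda$ orthogonal to that range with $\lambda\cdot f'=1$. Then $\Sigma\lambda=f'/I_x$, so $f'\cdot\Sigma^+f'=I_x$.

We represent the drives as $u_i=h_i+\varphi_i\cdot b$, where
$$\varphi_i=(v_i,\sqrt{\tau_i}\,n_i),\qquad b=(z,a),\qquad z\sim\mathcal N(0,1/I_x),\qquad a\sim\mathcal N(0,\mathbf 1/d),$$
with $z$ and $a$ independent. By (5), it suffices to approximate $U$ in mean square by a function $\hat U$ of the responses and the cell parameters, including the $n_i$.

We average over those parameters as well as over trials. Given $b$, the cells are then independent and identically distributed. For any fixed vector $\beta$ and any finite $r$, we have $\|\varphi\cdot\beta\|_r\le C_r|\beta|$. Assume $E\tau\ge c$ for now, so that $E\varphi\varphi^T\succeq c\mathbf 1$. In the next two subsections we fix $b$ with $|b|\le3/2$ and $a\ne0$.

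#### 4.3.2 Estimating the shared noise

Let $m(\beta)=E[\varphi\,g(h+\varphi\cdot\beta)]$. This is the gradient of a convex function $\Psi$ with Hessian
$$A(\beta)=E[\varphi\varphi^Tg'(h+\varphi\cdot\beta)].$$
We have $A(\beta)\succeq c\mathbf 1$ for $|\beta|\le2$. To see this, note that for a unit vector $\theta$, the event $|\varphi\cdot\beta|>r$ contributes at most $C/r^2$ to $E(\varphi\cdot\theta)^2$. Off that event, $g'$ is bounded below. Take $r$ to be a large constant.

Split the cells into two halves. Let $\hat m$ be the average of $\varphi_iy_i$ over one half, and let $\hat b=(\hat z,\hat a)$ minimize $\Psi(\beta)-\hat m\cdot\beta$ over $|\beta|\le2$. Put $\rho=|\hat b-b|$. Strong convexity and optimality give
$$c\rho^2\le(m(\hat b)-m(b))\cdot(\hat b-b)\le(\hat m-m(b))\cdot(\hat b-b),$$
so $\rho\le C|\hat m-m(b)|$. Along any fixed unit vector, $\hat m-m(b)$ is an average of independent centered variables with bounded moments. Its $L^r$ norm in that direction is therefore at most $C_r/\sqrt N$.

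We need a better estimate in the plane $V$ spanned by $(1,0)$ and $(0,a)$. This plane is the fixed space of the orthogonal transformations of the last $d$ coordinates that fix $a$. Those transformations commute with $A(b)$, so $A(b)$ commutes with the projection $\Pi_V$.

If $\rho<1/2$, the minimizer is interior, and
$$\hat m-m(b)=m(\hat b)-m(b)=A(b)(\hat b-b)+O(\rho^2).$$
The remainder is uniform in $d$, as follows by testing against a unit vector. Therefore $\rho_V=|\Pi_V(\hat b-b)|$ satisfies
$$\rho_V\le C\big(|\Pi_V(\hat m-m(b))|+\rho^2\big).$$
This inequality is trivial if $\rho\ge1/2$. Using $d\le\sqrt N$, we conclude that for every finite $r$,
$$\|\rho\|_r\le C_r\sqrt{d/N},\qquad \|\rho_V\|_r\le C_r/\sqrt N.\tag{9}$$

#### 4.3.3 The readout

For each cell, use the estimate $\hat b$ from the half that does not contain it. This is the sample splitting of semiparametric estimation [18]. Put $\hat u_i=h_i+\varphi_i\cdot\hat b$ and
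$$\hat U=\sum_i\big[v_i\ell'(y_i,\hat u_i)+v_i^2j(h_i,t_i)\hat z\big].$$
Then $U-\hat U=\sum_iG_i$, where
$$G=v\,[\ell'(y,u)-\ell'(y,\hat u)]-v^2j(h,t)(\hat z-z).$$
Given $b$ and the relevant $\hat b$, the $G_i$ in one half are independent and identically distributed. Let $M(u)=E[\ell'''|u]$. Averaging over one cell, Taylor's theorem gives $EG^2\le C\rho^2$ and
$$EG=X\cdot(\hat b-b)-\tfrac12E[vM(u)(\hat u-u)^2]+O(\rho^3),$$
where
$$X=E[vJ(u)\varphi]-\big(E[v^2j(h,t)],\,0\big).$$
By rotational symmetry, $X\in V$.

In the quadratic term, replace $M(u)$ by $M(u^0)$, where $u^0=h+\sqrt\tau\,n\cdot a$. Also replace $\hat u-u$ by $\sqrt\tau\,n\cdot(\hat a-a)$. The errors are $O(|z|\rho^2)$ and $O(\rho_V\rho)$. What remains is odd in $v$ and has mean zero. Hence
$$|EG|\le|X|\rho_V+C\big(|z|\rho^2+\rho_V\rho+\rho^3\big).$$

The sum over one half has conditional second moment at most $N\,EG^2+N^2(EG)^2$. Average over $\hat b$ using (9) and $d^3/N\le d$, and combine the two halves. This gives
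$$E[(U-\hat U)^2\,|\,b]\le C\big(d+d^2z^2+N|X|^2\big).\tag{10}$$

#### 4.3.4 Fluctuations of sensitivity

Define $\bar J(Z)=E[v^2J(h+\sqrt\tau Z)]$, averaging only over $(h,v,\tau)$, and let $\bar R(a)=E_n\bar J(n\cdot a)$. Then
$$E_a\bar R=E[v^2j(h,\tau)]=E[v^2j(h,t)]+O(1/I_x).$$
Expanding $u=u^0+vz$ in $z$ and discarding terms odd in $v$ gives
$$X=\big(\bar R(a)-E_a\bar R,\;z\nabla_a\bar R(a)\big)+O(z^2+1/I_x).\tag{11}$$

Let $c_l$ be the coefficients of $\bar J$ in the orthonormal Hermite basis. Let $\mu_l=E(n\cdot n'/d)^l$, where $n'$ is an independent copy of $n$. The degree-$l$ component of $\bar R$, as a function of the standard Gaussian $\sqrt d\,a$, has second moment $c_l^2\mu_l$. By (2) and $d\le I_x$,
$$\operatorname{Var}\bar R+E\big[z^2|\nabla_a\bar R|^2\big]\le2\sum_{l\ge1}l\,c_l^2\mu_l .$$

For odd $l$, $\mu_l=0$. For $1\le l<k$, condition (8) gives
$$c_{2l}=\frac{2^l}{\sqrt{(2l)!}}\,E[v^2\tau^l\partial_t^lj(h,\tau)]=O(1/I_x).$$
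For $l\ge2k$, we have $\mu_l\le\mu_{2k}\le(2k-1)!!/d^k$. Also $\sum_l l\,c_l^2=E\bar J'(Z)^2\le C$. The sum is therefore at most $C(d^{-k}+I_x^{-2})$.

The excluded event $|b|>3/2$ has probability at most $Ce^{-cd}$, by the chi-square tail bound. Because $|\hat b|\le2$, each $G_i$ has a bounded unconditional fourth moment. By Cauchy–Schwarz, the event contributes at most $CN^2e^{-cd}$. Combining this with (10) and (11),
$$E\Lambda\le C\Big(d+\frac{d^2}{I_x}+\frac N{d^k}+\frac N{I_x^2}+N^2e^{-cd}\Big)\le C\Big(d+\frac N{d^k}\Big).$$

If $\tau\equiv0$, run the same argument with $b=z$ and $\varphi=v$. Then $\rho=\rho_V$ is $O(N^{-1/2})$ in every $L^r$, and $X=O(z^2+1/I_x)$. The excluded event has probability at most $Ce^{-cI_x}$. Hence $E\Lambda\le C(1+N/I_x^2)\le C$. This proves Proposition 4. ∎

### 4.4 The optimum with prescribed variances

Take $\tau_i=t_i-v_i^2/I_x$, which is bounded away from zero for large $N$. The left side of (8) equals $q^{(l)}(1)+O(1/I_x)$, so (8) holds. Proposition 4 with $d=\lfloor N^{1/(k+1)}\rfloor$ and Markov's inequality give $\inf\Lambda=O(N^{1/(k+1)})$.

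For the converse, enlarge $K$ to cover the support of the parameters. The law of large numbers gives $Q_k/N\to q^{(k)}(1)$. Fix $\varepsilon<\min\{1,|q^{(k)}(1)|/(2C_0)\}$, and choose $\delta$ with $\Pr(|v|<\delta)<\varepsilon/(2K)$. With probability tending to one, Theorem 1 applies simultaneously to all admissible $\Sigma$. It gives $D_\varepsilon\ge1$ and
$$\Lambda\ge c\Big(D_\varepsilon+\frac N{D_\varepsilon^k}\Big).\tag{12}$$
The right side is at least $cN^{1/(k+1)}$. Both statements about $D_\varepsilon$ follow by considering its two terms separately. This proves Theorem 2. ∎

### 4.5 The optimum with free variances

Since $J$ vanishes at infinity, $j(h,t)\to0$ as $t\to\infty$, uniformly for bounded $h$. Meanwhile $j(h,1)\ge c$. For large $N$, all maximizers of $j(h,\cdot)$, with or without the constraint $t\ge v^2/I_x$, therefore lie in a fixed bounded interval. Choose $K$ large enough that $[0,K]$ contains this interval and $|h|,|v|\le K$.

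Let $J^*(h)=\max_{t\ge0}j(h,t)$. Since $j$ is locally Lipschitz,
$$I_\eta^*=\sum_iv_i^2J^*(h_i)+O(N/I_x).\tag{13}$$

The differential covariance has $I_\eta=\sum_iv_i^2J(h_i)+O(N/I_x)$, and it has $\Lambda=O(1)$ by Proposition 4. Its total deficit is thus
$$\Lambda^*=\sum_iv_i^2\,[J^*(h_i)-J(h_i)]+O(N/I_x).$$
This proves (i) and the first claim of (ii). From now on, assume that $J^*(h)>J(h)$ with positive probability.

#### 4.5.1 Attaining the cube root

Let $t_i$ be the smallest maximizer of $j(h_i,\cdot)$ on $t\ge v_i^2/I_x$, and put $\tau_i=t_i-v_i^2/I_x$. Then $I_\eta=I_\eta^*$. Either $\tau_i=0$ or $\partial_tj(h_i,t_i)=0$, so (8) holds with $k=2$.

Moreover, $t_i$ is at least the smallest unconstrained maximizer, which is positive whenever $J^*(h_i)>J(h_i)$. Hence $E\tau\ge c$ for large $N$. Proposition 4 with $d=\lfloor N^{1/3}\rfloor$ gives $\Lambda^*=O(N^{1/3})$.

#### 4.5.2 The cube root cannot be improved

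**Lemma 5.** *If $J$ is positive, continuous and vanishes at infinity, there are at most countably many $(h,t)$ with $t>0$ and $\partial_tj=\partial_t^2j=0$.*

*Proof.* The function $Y=\partial_tj$ is real analytic on $t>0$ and satisfies $\partial_tY=\frac12\partial_h^2Y$. For fixed $h$ it is not identically zero, because $j(h,\cdot)$ is positive and tends to zero.

Each point in question therefore lies in a set $\{\partial_t^{l-1}Y=0,\ \partial_t^lY\ne0\}$ for some $l\ge2$. By the implicit function theorem, these sets are covered by countably many analytic graphs $t=\gamma(h)$ over open intervals.

If the lemma failed, one graph would contain uncountably many such points. By analyticity, $Y=\partial_tY=0$ along that whole graph. Differentiating along it gives $\partial_hY=0$ there too.

If $\gamma$ is constant, all $h$-derivatives of $Y$ vanish on the graph. Otherwise, restrict to an arc where $\gamma'\ne0$. If $\partial_h^lY$ and $\partial_h^{l+1}Y$ vanish on the arc, differentiating the first gives $\gamma'\partial_h^{l+2}Y=0$. By induction, all $h$-derivatives again vanish.

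In both cases $Y(\cdot,t_0)\equiv0$ for some $t_0>0$, so $j(\cdot,t_0)$ is affine. This is impossible, since it is positive and vanishes at infinity. ∎

Let $\nu(h)$ be the minimum of $-t^2\partial_t^2j(h,t)$ over the unconstrained maximizers $t$. Then $\nu\ge0$. By Lemma 5 and the absence of atoms, $\nu(h)>0$ almost surely on the event $J^*(h)>J(h)$. Hence $E[v^2\nu(h)]>0$.

For $r>0$, define
$$\nu_r(h)=\min_{0\le t\le K}\Big\{-t^2\partial_t^2j(h,t)+r\,[J^*(h)-j(h,t)]\Big\}.$$
These functions are uniformly bounded, and by compactness they increase to $\nu$ as $r\to\infty$. Fix $r$ with $E[v^2\nu_r(h)]>0$. With probability tending to one, every variance profile in $[0,K]^N$ satisfies
$$-Q_2+r\Big[\sum_iv_i^2J^*(h_i)-I_\eta\Big]\ge\sum_iv_i^2\nu_r(h_i)\ge cN .$$

By (13), every admissible covariance therefore has either $I_\eta^*-I_\eta\ge cN$ or $|Q_2|\ge cN$, for a smaller constant $c$. In the first case $\Lambda^*\ge cN$. In the second, Theorem 1 with sufficiently small $\varepsilon$ gives (12) with $k=2$, and $\Lambda^*\ge\Lambda$.

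Thus $\inf\Lambda^*\ge cN^{1/3}$, and $\Lambda^*=O(N^{1/3})$ forces $D_\varepsilon\asymp N^{1/3}$. This proves Theorem 3. ∎

### 4.6 Details for the examples

**The threshold example of Sec. 2.2.** Let $\Phi$ be the standard normal distribution function. Then $J(u)=\Phi'(u)^2/[\Phi(u)\Phi(-u)]$. With independent input noise, the cells fire independently with probability $\Phi(h/\sqrt{1+t})$. So
$$\frac{I_y}{I_x}=\frac t{1+t}\,J\Big(\frac h{\sqrt{1+t}}\Big)\longrightarrow J(-2)\approx0.13\qquad(t\to\infty).$$
By Theorem 2, the optimal ratio tends to $tj/(1+tj)$ as $N\to\infty$, where $j=j(-2\sqrt t,t)$. As $t\to\infty$, we have $tj\sim\sqrt t\,\Phi'(2)\int J$, which diverges.

**Condition (A3) cannot be dropped from Theorem 1(a).** For logistic neurons, $\ell'=y-g(u)$ and $J=g'$. Take $I_x=N$ and arrange the cells in $N/2$ pairs with slopes $\pm1$ and drives $h\pm z+a_l$, where the $a_l$ are independent standard normal variables. Then
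$$U-\sum_iv_iy_i=-2z\sum_l\big[J(h+a_l)-j(h,1)\big]+O(N|z|^3+|z|).$$
The right side has bounded second moment, so $\Lambda=O(1)$. Yet $D_\varepsilon\ge(1-\varepsilon)N/2$.
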